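\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{A short proof of the convergence rate of weighted Euclidean balancing for a matrix exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational studies sometimes record an exposure as a $p\times q$ matrix. Chen and Zhou (2023) estimate its effect by balancing the covariates and then fitting a low-rank spline model to the weighted outcomes. Their main theorem gives the convergence rate of this estimator, and its proof relies on chaining bounds for tensor regression. We give an elementary, self-contained proof. Convexity controls the relative error of the weights. For a sample from a fixed distribution, two second-moment calculations then give the rate. When $p$ and $q$ grow with the sample size, one finite net and Bernstein's inequality give the same rate. The sample size condition is weaker than the original one, and the regression error may depend on the exposure.
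\end{abstract}

\noindent\textbf{Keywords}: causal inference, matrix treatment, entropy balancing, splines, convergence rate.

\section{Introduction}

Some exposures are naturally matrices, such as hours of training classified by age and by type of course. Estimating their effect from observational data involves two tasks: removing confounding, and fitting a function of many variables.

For the first task, entropy balancing (Hainmueller, 2012) chooses weights that match prescribed moments, and Ai et al.\ (2021) developed this approach for general treatments. Wang and Zubizarreta (2020) studied a separate tolerance for each moment, and Dai and Yan (2022) used a single quadratic constraint. For the second task, Zhou et al.\ (2024) introduced broadcasted tensor regression, an additive spline model with a low-rank coefficient tensor. Chen and Zhou (2023), cited below as CZ, combined a quadratic constraint with this model. Their theory culminates in their Theorem 4, which we regard as the main theorem. With rank $R$ and $D$ spline functions, it bounds the squared error by a term of order $\{R^3+R(p+q)+RD\}/n$ plus the squared spline bias.

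The only proof of this theorem that we know is the original one. It first obtains a mean square rate for the weights (Theorem 2 of CZ) from the asymptotic normality of estimating equations. It then imports the regression estimates of Zhou et al.\ (2024), whose analysis uses a restricted eigenvalue theorem, covering numbers of low-rank tensors at every scale, and Dudley's entropy integral.

We prove both theorems without using any result of those two papers. There are three simplifications. First, monotonicity of the gradient of the dual objective bounds the \emph{relative} error of all the weights at once. Such a bound can be multiplied by unbounded outcomes at no cost. Second, in an orthonormal spline basis the theorem reduces to two estimates. For a fixed distribution, which is the setting of CZ, each is a one-line variance calculation that makes no use of low rank. Third, for growing $p$ and $q$, both estimates follow from a single net of fixed mesh, so no chaining is needed.

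The tools themselves are known. The convexity argument is classical (Hjort and Pollard, 1993), and Martinet (2020) uses strong convexity of a dual problem for balancing weights. The variance calculations are those of series estimation (Newey, 1997). The multilinear net argument appears in Tomioka and Suzuki (2014) for rank one and in Han et al.\ (2022, Lemma E.5) for higher rank. Treating leading eigenvectors separately is familiar from the analysis of kernel classes (Bartlett et al., 2005).

Section 2 gives the notation and the facts we quote. Section 3 recalls the estimator, Section 4 states the theorems, and Section 5 discusses their scope. The proofs are in the Appendix.

\section{Preliminary}

\subsection{Notation and assumptions}

We observe $n$ independent copies of $(\bT,\bX,Y)$, where $\bT\in[0,1]^{p\times q}$ is the exposure, $\bX$ is the covariate vector and $Y$ is the outcome. Potential outcomes are written $Y(\bt)$.

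\begin{assumption}[Ignorability]
For each $\bt$, $Y(\bt)$ and $\bT$ are independent given $\bX$.
\end{assumption}

\begin{assumption}[Positivity]
The conditional density $f(\bt\mid\bX)$ is positive for every $\bt$.
\end{assumption}

\begin{assumption}[SUTVA]
Units do not interfere, and $Y=Y(\bT)$.
\end{assumption}

The stabilized weight $w=f(\bT)/f(\bT\mid\bX)$ is the density of the product of the laws of $\bT$ and $\bX$ with respect to their joint law. Since $w f(\bx\mid\bt)=f(\bx)$, we have $\E(wY\mid\bT=\bt)=\E Y(\bt)$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and treat tensors as vectors in products such as $A'B$. The rank of a tensor is the least number of outer products that sum to it. For a function $g$, put $\|g\|^2=\E g(\bT)^2$. The empirical inner product is $\langle g,h\rangle_n=n^{-1}\sum_i g_ih_i$, where $g_i$ is the value of $g$ at observation $i$, and its norm is $\|\cdot\|_n$.

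\subsection{Standard inequalities}

We quote four textbook facts. Only the first is needed for a fixed distribution.

\begin{itemize}
\item[(F1)] \emph{Spline approximation} (de Boor, 2001, Chapter XII). Let $g\in C^l[0,1]$ and $l<\varsigma$. For any knots with largest spacing $h$, some spline of order $\varsigma$ is within uniform distance $C_\varsigma h^l\sup_{|x-y|\le h}|g^{(l)}(x)-g^{(l)}(y)|$ of $g$.

\item[(F2)] \emph{Even moments.} For independent centered variables $\xi_a$ and integers $k\ge1$,
\[
\E\Big(\sum_a\xi_a\Big)^{2k}\le 8^kk!\;\E\Big(\sum_a\xi_a^2\Big)^k .
\]
Here symmetrization contributes $4^k$, and Khintchine's inequality contributes $(2k-1)!!\le2^kk!$.

\item[(F3)] \emph{Bernstein's inequality} (Boucheron et al., 2013, Theorem 2.10). Suppose $\E|Z|^k\le k!\,\nu\zeta^{k-2}/2$ for all integers $k\ge2$. With probability at least $1-2e^{-x}$, the mean of $n$ independent copies of $Z$ is within $\sqrt{2\nu x/n}+\zeta x/n$ of $\E Z$.

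\item[(F4)] \emph{Nets.} By comparison of volumes, the unit ball of an $N$-dimensional normed space contains a $1/8$-net with at most $17^N$ points.
\end{itemize}

\section{Methodology}

\subsection{Weighted Euclidean balancing method}

Given basis vectors $u(\bt)$, $v(\bx)$ and a diagonal scaling matrix $\Lambda$, set
\[
m(\bt,\bx)=\Lambda\operatorname{vec}\{u(\bt)v(\bx)'\}\in\mathbb{R}^K,
\qquad
\bar m=\frac1{n^2}\sum_{i,j}m(\bT_i,\bX_j).
\]
The factor $1/n$ in the basis of CZ cancels against their scaling and is omitted. For a threshold $\delta\ge0$, their problem (10) is
\begin{equation}\label{dual}
\hat\theta\in\operatorname*{argmin}_\theta\Big\{F_n(\theta)+\frac{\sqrt\delta}{n}|\theta|\Big\},
\qquad
F_n(\theta)=\frac1n\sum_{i=1}^n e^{\theta'(m_i-\bar m)}.
\end{equation}
The weights are $\hat w=e^{\hat\theta'(m-\bar m)}/\hat z$. CZ ask that they average to one, which means $\hat z=F_n(\hat\theta)$, whereas their formula (11) has $\hat z=e$. We cover both choices and call the first \emph{normalized}.

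For the population version, put
\[
M=m-\E(wm),\qquad F(\theta)=\E e^{\theta'M},\qquad \mathcal V=\operatorname{range}\E(MM').
\]
For nonzero $\theta\in\mathcal V$, the variable $\theta'M$ is not almost surely zero and satisfies $\E(w\,\theta'M)=0$, so it is positive with positive probability. Thus $F$ is strictly convex on $\mathcal V$ and tends to infinity along each ray there. It therefore has a unique minimizer $\theta^*\in\mathcal V$. Define $w^*=e^{\theta^{*\prime}M}/z^*$, with $z^*=F(\theta^*)$ or $z^*=e$ according to the choice of $\hat z$.

\subsection{Causal effect estimation}

Let $\mathcal S$ be the $D$-dimensional space of splines of fixed order $\varsigma$ on given knots in $[0,1]$. For $R\ge1$, let $\mathcal F$ consist of the functions
\begin{equation}\label{model}
s(\bt)=c+\frac1{pq}\sum_{r=1}^R\sum_a(\mathbf B_r)_a\,f_r(t_a),
\qquad \operatorname{rank}\mathbf B_r\le1,
\end{equation}
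with $f_r\in\mathcal S$, where $a$ runs over the $pq$ positions of the matrix. Requiring $\int_0^1f_r=0$, as CZ do, leaves $\mathcal F$ unchanged because constants are absorbed in $c$. Put
\[
d=R^3+R(p+q)+RD .
\]
The estimator $\hat s$ minimizes $\|\hat wY-s\|_n^2$ over $\mathcal F$. A minimum under a tensor rank constraint need not be attained, so we allow any $\hat s\in\mathcal F$ whose objective is within $d/n$ of the infimum.

The true regression function and the regression error are
\[
s_0(\bt)=\E(w^*Y\mid\bT=\bt),\qquad \epsilon=w^*Y-s_0(\bT).
\]
In proving their Theorem 4, CZ identify the limiting weight $w^*$ with $w$. In that case $s_0(\bt)=\E Y(\bt)$ is the causal effect function. The identification is valid for normalized weights whenever $\log w$ is affine in $m$. Indeed, $w$ is then proportional to $e^{\theta'M}$ for some $\theta\in\mathcal V$, and $\E(wM)=0$ forces $\theta=\theta^*$. Our theorems hold whether or not $w^*=w$.

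\section{Theoretical properties}

We treat the weights first and the nonparametric estimator second, under the following conditions.

\begin{assumption}
The dimension $K$ is fixed, $m$ is bounded, and $\delta=O(n)$.
\end{assumption}

\begin{assumption}
There are positive constants $\kappa,\sigma,H$ such that:
\begin{enumerate}
\item The density of $\bT$ lies between $1/\kappa$ and $\kappa$.
\item $\E\exp(\epsilon^2/\sigma^2)\le2$.
\item The function $s_0$ has the form \eqref{model} with $R_0$ terms $(\mathbf B_{0r},f_{0r})$, where $|f_{0r}^{(l)}(x)-f_{0r}^{(l)}(y)|\le H|x-y|^\omega$, $0<\omega\le1$ and $l<\varsigma$. Put $\tau=l+\omega$.
\item Every knot spacing lies between $1/(\kappa D)$ and $\kappa/D$.
\end{enumerate}
\end{assumption}

Assumption 5 follows from Assumption 7 of CZ. Their Assumption 4(i) bounds $\theta'(m-\bar m)$ for all $\theta$ in an open set, so it makes $m$ bounded. They also assume $\delta=o(n)$, and they hold $K$ fixed in their asymptotic argument. We do not assume that $\epsilon$ is independent of $\bT$, or even that its conditional variance is bounded.

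\begin{theorem}
Under Assumptions 1--4, $\hat\theta$ exists with probability tending to one, and
\[
\sup|\hat w/w^*-1|=O_p(n^{-1/2}),
\]
where the supremum is over the probability-one set $\{(\bt,\bx):M(\bt,\bx)\in\mathcal V\}$.
\end{theorem}

Since $w^*$ is bounded, the population and empirical mean squares of $\hat w-w^*$ are both $O_p(n^{-1})$. This is Theorem 2 of CZ.

\begin{theorem}
Let Assumptions 1--5 hold and let $R\ge R_0$, where $R$ and $D$ may vary with $n$. There is a constant $S\ge1$, depending only on $\kappa$ and $\varsigma$, such that the following holds if
\begin{equation}\label{size}
n\ge S\,D^{3/2}d .
\end{equation}
\begin{enumerate}
\item With $b=(pq)^{-1}\sum_{r=1}^{R_0}\|\operatorname{vec}(\mathbf B_{0r})\|_1$,
\[
\|\hat s-s_0\|^2=O_p\Big(\frac{R^3+R(p+q)+RD}{n}\Big)+O_p\Big(\frac{b^2}{D^{2\tau}}\Big).
\]
\item The same bound holds when the distribution changes with $n$, and $p$, $q$, $R_0$ may diverge. Here the constants in the assumptions are fixed, and $\|s_0\|$, $|\theta^*|$ and the inverse of $\E(MM')$ on $\mathcal V$ stay bounded.
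\end{enumerate}
Both statements also hold for $\|\hat s-s_0\|_n^2$.
\end{theorem}

Part (i) contains Theorem 4 of CZ. With $h<1$ the largest knot spacing, they require $n>S_1h^{-2-2/\log h}(\log h)^{-2}d$ for a large constant $S_1$. Now $h^{-2/\log h}=e^{-2}$ and $h^{1/2}(\log h)^2\le16e^{-2}$. Their condition therefore gives $n>S_1h^{-3/2}d/16$, which implies \eqref{size} once $S_1\ge16\kappa^{3/2}S$. Part (ii) shows that no further dependence on $p$ and $q$ is hidden in the regression bound.

Appendix A.1 proves Theorem 1, and Appendices A.2 and A.3 prove the two parts of Theorem 2.

\section{Conclusion and discussion}

In the setting of CZ, the rate follows from convexity, spline approximation and two variance calculations. For an exact minimizer and a fixed distribution, Appendix A.2 in fact gives $O_p(D/n+b^2D^{-2\tau})$ whenever $D^2=o(n)$. This permits the usual choice $D\asymp n^{1/(2\tau+1)}$ for every $\tau>1/2$. Low rank matters for the rate only when the matrix grows.

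The causal reading of $s_0$ rests on the identification $w^*=w$, which the assumptions listed by CZ do not imply. If $\bT$ and $\bX$ are independent and $\hat z=e$, then $w^*=1/e$ and $s_0(\bt)=\E Y(\bt)/e$. Normalization alone is not enough either. Take $p=q=1$, $T$ uniform, and $Y(t)=X_2\in\{-1,1\}$ with $\E(X_2\mid T)=T-1/2$. Let $v$ depend only on a covariate $X_1$ independent of $(T,X_2)$. Then $w^*=1$ and $s_0(t)=t-1/2$, while $\E Y(t)=0$.

The parametric result of CZ, their Theorem 3, is not used here, but Theorem 1 bears on it. When $w^*=w$, the objective $n^{-1}\sum_i\hat w_i\{Y_i-s(\bT_i;\beta)\}^2$ is within a factor $1+O_p(n^{-1/2})$ of the one with known weights, uniformly in $\beta$. Their consistency statement thus follows from the uniform law of large numbers under their Assumption 5. Their asymptotic variance, however, is incorrect as printed. Let $\bT,\bX,Y$ be independent, let $Y$ be bounded and nonconstant, and take $s(\bt;\beta)=\beta$. The scale of the weights does not affect $\hat\beta$, so normalize them. Then
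\[
\sqrt n(\hat\beta-\bar Y)=n^{-1/2}\sum_i(\hat w_i-1)(Y_i-\E Y).
\]
Given the exposures and covariates, this has mean zero and variance $O_p(1/n)$. The limiting variance of $\sqrt n(\hat\beta-\E Y)$ is therefore $\operatorname{Var}Y$, whereas their formula gives $4\operatorname{Var}Y$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ai, C., Linton, O., Motegi, K., and Zhang, Z. (2021). A unified framework for efficient estimation of general treatment models. \emph{Quantitative Economics}, 12:779--816.
\item Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. \emph{Annals of Statistics}, 33:1497--1537.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chen, J. and Zhou, Y. (2023). Weighted Euclidean balancing for a matrix exposure in estimating causal effect. arXiv:2303.06812.
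\item Dai, Y. and Yan, Y. (2022). Mahalanobis balancing: a multivariate perspective on approximate covariate balancing. arXiv:2204.13439.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis}, 20:25--46.
\item Han, R., Willett, R., and Zhang, A. R. (2022). An optimal statistical and computational framework for generalized tensor estimation. \emph{Annals of Statistics}, 50:1--29. arXiv:2002.11255.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, University of Oslo.
\item Martinet, G. (2020). A balancing weight framework for estimating the causal effect of general treatments. arXiv:2002.11276.
\item Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics}, 79:147--168.
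\item Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.
\item Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika}, 107:93--105.
\item Zhou, Y., Wong, R. K. W., and He, K. (2024). Broadcasted nonparametric tensor regression. \emph{Journal of the Royal Statistical Society, Series B}, 86:1197--1220. First circulated in 2020 as arXiv:2008.12927.
\end{list}

\section*{Appendix}

The letters $C$ and $\gamma$ denote positive constants that may change between occurrences. They depend only on the constants in the assumptions and on the bounds listed in Theorem 2(ii).

\subsection*{A.1.\enspace Proof of Theorem 1}

The product law has a density with respect to the joint law, so almost surely $M(\bT_i,\bX_j)\in\mathcal V$ for all $i,j$. Hence
\[
\Delta=\bar m-\E(wm)=n^{-2}\sum_{i,j}M(\bT_i,\bX_j)
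\]
and $m_i-\bar m=M_i-\Delta$ also lie in $\mathcal V$. Projecting $\theta$ onto $\mathcal V$ changes neither $F_n$ nor the weights and does not increase $|\theta|$. We may therefore work in $\mathcal V$, where $\E(MM')$ is positive definite.

In the expansion of $\E|\Delta|^2$, terms with four distinct indices vanish, so $\E|\Delta|^2\le C/n$. Since $\E(e^{\theta^{*\prime}M}M)=\nabla F(\theta^*)=0$, Chebyshev's inequality gives
\[
\nabla F_n(\theta^*)=e^{-\theta^{*\prime}\Delta}\,\frac1n\sum_ie^{\theta^{*\prime}M_i}(M_i-\Delta)=O_p(n^{-1/2}).
\]
As $M$ is bounded, with probability tending to one we have
\[
\nabla^2F_n(\theta)\succeq\frac1{Cn}\sum_i(M_i-\Delta)(M_i-\Delta)'\succeq\gamma I
\qquad\text{for all }|\theta-\theta^*|\le1 .
\]
The Hessian is positive semidefinite everywhere. Along any ray from $\theta^*$, the slope of $F_n$ thus increases by at least $\gamma\min(1,t)$ over distance $t$. In particular, when $|\nabla F_n(\theta^*)|<\gamma$, the function $F_n$ is coercive and $\hat\theta$ exists. Optimality in \eqref{dual} gives $|\nabla F_n(\hat\theta)|\le\sqrt\delta/n$, and so
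\[
\gamma\min(1,|\hat\theta-\theta^*|)\le|\nabla F_n(\hat\theta)-\nabla F_n(\theta^*)|=O_p(n^{-1/2}).
\]
Therefore $\hat\theta-\theta^*=O_p(n^{-1/2})$. Boundedness of $M$ and Chebyshev's inequality then give $F_n(\hat\theta)=F(\theta^*)+O_p(n^{-1/2})$. Each term on the right of
\[
\log(\hat w/w^*)=(\hat\theta-\theta^*)'M-\hat\theta'\Delta-\log(\hat z/z^*)
\]
is now uniformly $O_p(n^{-1/2})$. \qed

\subsection*{A.2.\enspace Proof of Theorem 2(i)}

\paragraph{Coordinates.}
Choose a basis $\psi_1=1,\psi_2,\dots,\psi_D$ of $\mathcal S$ that is orthonormal in $L^2[0,1]$. Norms on polynomials of degree less than $\varsigma$ are equivalent. Rescaling each knot interval therefore gives $g(x)^2\le CD\int_0^1g^2$ for $g\in\mathcal S$. Taking $g=\sum_j\psi_j(x)\psi_j$ yields
\begin{equation}\label{point}
\sum_{j=1}^D\psi_j(x)^2\le CD .
\end{equation}
Define $\phi(\bt)\in\mathbb{R}^{p\times q\times D}$ by $\phi_{a,j}(\bt)=\psi_j(t_a)$ for $j\ge2$. In the slice $j=1$, set the first entry to one and all others to zero. The nonzero coordinates of $\phi$ are orthonormal for Lebesgue measure on the cube.

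After centering the $f_r$, each member of $\mathcal F$ equals $A'\phi$ for a tensor $A$ of rank at most $R+1$ supported on these coordinates. A difference $g$ of two members of $\mathcal F$ thus satisfies
\begin{equation}\label{iso}
g=A'\phi,\qquad \operatorname{rank}A\le2R+1,\qquad |A|^2/\kappa\le\|g\|^2\le\kappa|A|^2 .
\end{equation}

\paragraph{Two estimates.}
Let $\mathcal A=\{A:|A|\le1,\ \operatorname{rank}A\le2R+1\}$, and put
\[
Q=\frac1n\sum_i\phi(\bT_i)\phi(\bT_i)'-\E(\phi\phi'),
\qquad
W=\frac1n\sum_i\epsilon_i\phi(\bT_i).
\]
We claim that
\begin{gather}
\mathbb P\Big(\sup_{A\in\mathcal A}|A'QA|\le\frac1{2\kappa}\Big)\to1,\label{design}\\
\Xi:=\sup_{A\in\mathcal A}|A'W|=O_p(\sqrt{d/n}).\label{noise}
\end{gather}
Both $Q$ and $W$ are means of independent centered terms, and $|\phi|^2\le CpqD$ by \eqref{point}. Hence
\begin{equation}\label{var}
\E|Q|^2\le\frac{\E|\phi|^4}{n}\le\frac{C(pqD)^2}{n},
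\qquad
\E|W|^2=\frac{\E(\epsilon^2|\phi|^2)}{n}\le\frac{CpqD}{n}.
\end{equation}
Since $D\le d$, condition \eqref{size} gives $D\le n^{2/5}$. For fixed $p$ and $q$, Markov's inequality now proves both claims.

\paragraph{The rate.}
Replace each $f_{0r}$ in $s_0$ by its approximation from (F1). Since $R\ge R_0$, this gives $s_*\in\mathcal F$ with $\sup|s_*-s_0|\le CbD^{-\tau}$. Write
\[
\hat wY-s_*=\epsilon+\rho,\qquad \rho=(\hat w/w^*-1)\,w^*Y+(s_0-s_*).
\]
Because $\E(w^*Y)^2=\|s_0\|^2+\E\epsilon^2\le C$, Theorem 1 gives
\[
\|\rho\|_n\le O_p(n^{-1/2})+CbD^{-\tau}.
\]
Let $g=\hat s-s_*=A'\phi$ as in \eqref{iso}. On the event in \eqref{design},
\[
\|g\|_n^2=\|g\|^2+A'QA\ge|A|^2/(2\kappa).
\]
Comparing the least squares objectives of $\hat s$ and $s_*$ gives
\[
\|g\|_n^2\le2\langle\epsilon+\rho,g\rangle_n+\frac dn
\le2\big(\sqrt{2\kappa}\,\Xi+\|\rho\|_n\big)\|g\|_n+\frac dn .
\]
It follows that
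\[
\|g\|_n\le2\sqrt{2\kappa}\,\Xi+2\|\rho\|_n+\sqrt{d/n}=O_p\big(\sqrt{d/n}+bD^{-\tau}\big).
\]
Also $\|g\|\le\sqrt\kappa\,|A|\le\sqrt2\,\kappa\|g\|_n$. Adding the error $s_*-s_0$ proves the bound in both norms. \qed

\subsection*{A.3.\enspace Proof of Theorem 2(ii)}

Appendices A.1 and A.2 apply unchanged, except for the use of \eqref{var}. It remains to prove \eqref{design} and \eqref{noise} uniformly in $p$ and $q$.

\paragraph{One net.}
Let $r=2R+1$. Each $A\in\mathcal A$ can be written as $(U_1\otimes U_2\otimes U_3)G$, where $G\in\mathbb{R}^{r\times r\times r}$ has $|G|\le1$, and $U_1,U_2,U_3$ have sizes $p\times r$, $q\times r$, $D\times r$ and operator norms at most one. To see this, take orthonormal bases of the spans of the three families of factors of $A$, padded with zero columns.

Choose a $1/8$-net in each of these four unit balls. Let $\mathcal N$ be the set of tensors built from the net points. Its members have norm at most one, and $\#\mathcal N\le e^{Cd}$ by (F4).

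For a linear functional $L$, let $L^*$ be the supremum of $|L((U_1\otimes U_2\otimes U_3)G)|$ over the four balls. This expression is the absolute value of a multilinear form. Replacing its arguments one at a time by net points gives $L^*\le\max_{\mathcal N}|L|+4L^*/8$, so $\sup_{\mathcal A}|L|\le2\max_{\mathcal N}|L|$. Applying this to $A'W$, and to each argument of $A'QB$, we obtain
\begin{equation}\label{net}
\Xi\le2\max_{A\in\mathcal N}|A'W|,
\qquad
\sup_{A\in\mathcal A}|A'QA|\le4\max_{A,B\in\mathcal N}|A'QB| .
\end{equation}

\paragraph{Moments.}
For $|A|\le1$, integers $k\ge1$ and orthogonal projections $\Pi$ of rank $D$,
\begin{equation}\label{mom}
\E(A'\phi)^{2k}\le k!\,C^kD^{k-1},
\qquad
\E|\Pi\phi|^4\le CD^2 .
\end{equation}
In proving this we may take $\bT$ uniform, at the cost of a factor $\kappa$. Write $\phi=\phi^{(0)}+\sum_a\phi^{(a)}$, where $\phi^{(0)}$ is the constant unit tensor and $\phi^{(a)}$ collects the coordinates depending on $t_a$. The $\phi^{(a)}$ are independent and centered. By the triangle inequality, the term $\phi^{(0)}$ only changes $C$.

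The variables $\xi_a=A'\phi^{(a)}$ satisfy $\E\sum_a\xi_a^2\le1$. They also satisfy $\sum_a\xi_a^2\le CD$, by Cauchy--Schwarz and \eqref{point}. So (F2) gives the first bound. The vectors $V_a=\Pi\phi^{(a)}$ satisfy $|V_a|^2\le CD$ and $\sum_a\E|V_a|^2\le\operatorname{tr}\Pi=D$. Expanding the fourth power, in which terms with an unrepeated index have mean zero, gives the second bound:
\[
\E\Big|\sum_aV_a\Big|^4\le\sum_a\E|V_a|^4+3\Big(\sum_a\E|V_a|^2\Big)^2\le CD^2 .
\]

\paragraph{Proof of \eqref{design}.}
For $A,B\in\mathcal N$, let $Z=(A'\phi)(B'\phi)$. By \eqref{mom} and Cauchy--Schwarz, (F3) applies with $\nu=\zeta=CD$. Take $x=\gamma n/D$, with $\gamma$ so small that the deviation in (F3) is at most $1/(8\kappa)$. By \eqref{net} and a union bound, the event in \eqref{design} fails with probability at most $2\exp(Cd-\gamma n/D)$. Here $C$ and $\gamma$ depend only on $\kappa$ and $\varsigma$. If $S\ge2C/\gamma$, condition \eqref{size} bounds this probability by $2\exp\{-\gamma n/(2D)\}$, which tends to zero.

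\paragraph{Proof of \eqref{noise}.}
Since $\epsilon$ may depend on $\bT$, the matrix $\Sigma=\E(\epsilon^2\phi\phi')$ may have some large eigenvalues. Let $\Pi$ project onto its $D$ leading eigenvectors. By Cauchy--Schwarz and \eqref{mom},
\[
\operatorname{tr}(\Pi\Sigma)=\E(\epsilon^2|\Pi\phi|^2)\le CD .
\]
Hence $\E|\Pi W|^2\le CD/n$. Moreover, every remaining eigenvalue is at most the average of the $D$ largest, and so is at most $C$.

For $A\in\mathcal N$, let $Z=\epsilon\,A'(I-\Pi)\phi$. Then $\E Z=0$ and $\E Z^2\le C$. Since $\E\epsilon^{2k}\le2\sigma^{2k}k!$, Cauchy--Schwarz and \eqref{mom} also give $\E|Z|^k\le k!\,C^kD^{(k-1)/2}$. Consequently
\[
\E|Z|^k\le k!\,C^kD^{3(k-2)/4}
\]
for $k=2$ and for $k\ge4$. The case $k=3$ follows from $(\E|Z|^3)^2\le\E Z^2\,\E Z^4$.

Apply (F3) with $\nu=C$, $\zeta=CD^{3/4}$ and $x=td$, where $t\ge1$. With probability at least $1-2e^{(C-t)d}$,
\[
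\max_{A\in\mathcal N}|A'(I-\Pi)W|\le C\sqrt{td/n}+CtD^{3/4}d/n\le Ct\sqrt{d/n},
\]
where the last step uses \eqref{size}. Adding $|\Pi W|=O_p(\sqrt{D/n})$ and using \eqref{net} proves \eqref{noise}. \qed

\end{document}
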